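\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pn}[1]{\lVert #1\rVert_{+}}

\begin{document}

\title{Backtesting Capacity Control with One Conservation Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of \citet{eisenach2024} that inventory policies can be backtested when products share limited capacity. We ask (1) for which constants the theorem is true, and (2) how little is needed to prove it. First, the statement needs a correction: it is false when its robustness constant is small compared with the order for a single product. Second, we prove it, with the original numerical constants, whenever the robustness constant is at least five times that order size. Such a choice is always available under the original hypotheses, and the threshold is necessary up to an absolute factor. The proof treats a change in one product's data as a change in supply, after which the estimates for reward, storage and inbound flow all come from one telescoping sum. Finally, the same sum lowers the horizon factor from $T^2$ to $2T-1$ in two of the three bounds.
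\end{abstract}

\section{Introduction}

A retailer evaluates a buying policy by replaying it on historical data. When products compete for storage or inbound capacity, the order for each one depends on the data of all the others, so their outcomes are dependent even if their data are not. The theorem in Section~6 of \citet{eisenach2024} addresses this setting. It assumes that modifying one product moves the order vector by at most $c_a$ in $\ell^1$, and it bounds the backtest error of the reward and of two capacity violations.

The original argument bounds the change in reward product by product and period by period, adds these bounds, and applies McDiarmid's inequality. The two capacity bounds are left to analogous arguments. We keep the concentration step, which cannot be avoided (Remark~\ref{rem:needed}), and replace what precedes it by two observations.

First, \emph{a change of data is a change of supply}. List the old and the new version of the modified product side by side, and stock only one of them in each run. The two runs then face identical demands, prices and lead times, and the modified product needs no analysis of its own.

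Second, \emph{extra supply is either sold or stored}. This gives a single inequality, for all products together, that controls sales, inventory and arrivals. Each of the three estimates then takes one line.

Finally, we do not prove the theorem for every admissible value of $c_a$, because that statement is false. A policy that ignores the data admits $c_a=0$, yet its backtest is random. The gap is in the first display of the original proof, which bounds a product's change in reward by the change in its orders. That bound fails for the product whose data were modified. Theorem~\ref{thm:main} gives the full original conclusion once $c_a$ also covers the size of one product, and Appendix~\ref{app:examples} shows that this proviso is needed.

\section{Background and Related Work}

\subsubsection*{Backtesting Inventory Policies}
Learning from replayed exogenous data is studied by \citet{madeka2022} and \citet{sinclair2023}, and \citet{xie2024} give generalization bounds for structured single-product policies. The model, the robustness assumption and the form of the bounds below are due to \citet{eisenach2024}, as is the use of McDiarmid's inequality with a union bound for this problem. Later work on shared capacity includes \citet{wang2026} and \citet{lim2026}. We are not aware of another proof of the backtesting theorem.

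\subsubsection*{Stability and Conservation}
Viewing a replacement as a removal followed by an insertion is familiar from algorithmic stability \citep{bousquet2002}, where the replaced point also contributes a term of its own. Our conservation inequality is an elementary case of the principle of \citet{crandall1980} that monotone, mass-preserving maps are nonexpansive in $L^1$; we prove it directly. For other pathwise comparisons of lost-sales systems, see \citet{agrawal2019}.

\subsubsection*{Concentration}
We use one classical result \citep{mcdiarmid1989}. Its short textbook proof is included in Appendix~\ref{app:mcd}.

\begin{lemma}[McDiarmid]
\label{lem:mcd}
Let $f$ be a measurable real function of $n$ independent random variables that changes by at most $d$ when any one of them is replaced. For every $z>0$,
\[
\PP\Bigl(|f-\EE f|>d\sqrt{nz/2}\Bigr)<2e^{-z}.
\]
\end{lemma}

\subsubsection*{Mathematical notation}
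Write $y_+=\max(y,0)$ for a number and $\pn{y}=\sum_j (y^j)_+$ for a vector. The functional $\pn{\cdot}$ is subadditive, and $\langle q,y\rangle\le q_{\max}\pn{y}$ when all entries of $q$ lie in $[0,q_{\max}]$. A symbol without its product superscript denotes the vector over products.

\section{IDP Construction and Capacity Constraints}

We recall the interactive decision process (IDP) of \citet{eisenach2024}, with a set $\cA$ of $n$ products and a horizon $T\ge1$.

\subsubsection*{External Processes}
The state $s^i_t=(D^i_t,p^i_t,c^i_t,v^i_t,w^i,u^i)$ lists the demand, price, cost, integer lead time, storage weight and inbound weight of product $i$. All entries are nonnegative, and $p_{\max},c_{\max},w_{\max},u_{\max}$ bound the corresponding entries. The \emph{data} of product $i$ are $x^i=(v^i_0,s^i_1,\dots,s^i_T)$, where $v_0^i$ is the lead time of the order at time $0$. The $x^i$ are independent across products, with arbitrary dependence over time.

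\subsubsection*{Control Processes}
A buying policy $\theta\in\Theta$, a coordinator $\omega\in\Omega$ and a capacity path $G=(K^1_t,K^2_t)_{t=1}^T\in\cG$ determine the orders
\[
a_t=\pi_{\theta,\omega,t}(H_t,G)\in\mathbb{R}_{\ge0}^{\cA},\qquad 0\le t\le T,
\]
as measurable functions of the history $H_t=(s_1,\dots,s_{t-1})$. The histories $H_0$ and $H_1$ are empty, so $a_0$ and $a_1$ do not depend on the data.

\subsubsection*{Inventory Evolution}
From a fixed opening stock $I_0=k\ge0$, the arrivals, sales and closing inventory are\footnote{The original prints $\min(\cdot,0)$ in the inventory update. We read this as a misprint for the lost-sales update $\max(\cdot,0)$.}
\begin{equation}
\label{eq:dyn}
J^i_t=\sum_{0\le r<t}a^i_r\,\mathbf{1}\{v^i_r=t-r\},\qquad
S^i_t=\min(D^i_t,\,I^i_{t-1}+J^i_t),\qquad
I^i_t=(I^i_{t-1}+J^i_t-D^i_t)_+ .
\end{equation}
We call $(k^i,a^i_0,\dots,a^i_T)$ the \emph{supply} of product $i$.

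\subsubsection*{Reward and Constraint Violations}
For a discount factor $\gamma\in[0,1]$, the backtest reports
\begin{gather*}
\hat V_T=\frac1n\sum_{t=1}^T\gamma^t\bigl(\langle p_t,S_t\rangle-\langle c_t,a_t\rangle\bigr),\\
\hat C^1_T=\sum_{t=1}^T\bigl(\langle w,I_t\rangle-K^1_t\bigr)_+,\qquad
\hat C^2_T=\sum_{t=1}^T\bigl(\langle u,J_t\rangle-K^2_t\bigr)_+ .
\end{gather*}
Their expectations are $V_T$, $C^1_T$ and $C^2_T$. All six quantities depend on $(\theta,\omega,G)$.

\section{Learnability Results}

Let $\Theta$, $\Omega$ and $\cG$ be finite, and put $N=|\Theta||\Omega||\cG|$. The only hypothesis on the policies is the original one.

\begin{assumption}[Single-product robustness]
\label{asm}
There is a constant $c_a$ such that
$\lVert\pi_{\theta,\omega,t}(H_t,G)-\pi_{\theta,\omega,t}(\bar H_t,G)\rVert_1\le c_a$
for all $t,\theta,\omega,G$ and all histories $H_t,\bar H_t$ that differ in at most one product.
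\end{assumption}

Let $b$ be the supremum of the opening positions $k^i+a^i_0$ and the orders $a^i_t$, over all products, times, histories and $(\theta,\omega,G)$. It is automatically finite, since any two histories are at most $n$ modifications apart. If individual orders and opening stocks are bounded independently of $n$, so is $b$. Assumption~\ref{asm} remains true when $c_a$ is increased, so the conditions on $c_a$ below can always be met.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{asm} hold, with the constant chosen so that $c_a\ge5b$, and let $\delta\in(0,1)$. With probability greater than $1-\delta$, the following hold together:
\begin{align*}
\max_{\theta,\omega,G}|\hat V_T-V_T|&\le c_a(p_{\max}+c_{\max})(2T-1)\sqrt{\frac{\log(2N/\delta)}{2n}},\\
\max_{\theta,\omega,G}|\hat C^1_T-C^1_T|&\le c_a w_{\max}T^2\sqrt{\frac{n\log(2N/\delta)}{2}},\\
\max_{\theta,\omega,G}|\hat C^2_T-C^2_T|&\le c_a u_{\max}(2T-1)\sqrt{\frac{n\log(2N/\delta)}{2}}.
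\end{align*}
If only $c_a\ge b$, each of the three holds with probability greater than $1-\delta$.
\end{theorem}

The inequalities of \citet{eisenach2024} are these with $T^2$ in place of $2T-1$. They follow because $2T-1\le T^2$.

\begin{proof}
Put $\rho=(c_a+b)/2$, so that $b\le\rho\le c_a$. We may assume $\rho>0$, since otherwise nothing is stocked and all errors vanish. Fix $(\theta,\omega,G)$ and data sets $x,\bar x$ that differ only in product $i$.

\medskip\noindent\emph{A change of data is a change of supply.}
Add to $x$ a product $i'$ with data $\bar x^i$, and run \eqref{eq:dyn} twice on these $n+1$ products. The first run uses the supplies computed from $x$ and gives nothing to $i'$. The second uses the supplies computed from $\bar x$, except that the supply of $i$ goes to $i'$ and $i$ gets nothing. A product with no supply contributes to no total, so the two runs reproduce $n\hat V_T,\hat C^1_T,\hat C^2_T$ at $x$ and at $\bar x$ respectively.

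Let $\Delta$ denote the first run minus the second. In $\pn{\Delta a_t}$, product $i'$ contributes zero and product $i$ at most $b$. The others contribute at most $c_a$ in total, and their $k,a_0,a_1$ are unchanged. Hence
\begin{equation}
\label{eq:supply}
\pn{\Delta k}+\pn{\Delta a_0}\le\rho,\qquad \pn{\Delta a_1}\le\rho,\qquad \pn{\Delta a_t}\le2\rho\quad(t\ge2).
\end{equation}
By symmetry the same bounds hold for $-\Delta$.

\medskip\noindent\emph{Extra supply is sold or stored.}
The quantities $S^j_r$ and $I^j_r$ are nondecreasing functions of $I^j_{r-1}+J^j_r$ and add up to it. So $\Delta S^j_r$ and $\Delta I^j_r$ never have opposite signs, and
\[
\pn{\Delta S_r}+\pn{\Delta I_r}=\pn{\Delta I_{r-1}+\Delta J_r}\le\pn{\Delta I_{r-1}}+\pn{\Delta J_r}.
\]
Sum over $r\le t$. Only orders placed before $t$ arrive by $t$, each at most once and on the same date in both runs. With \eqref{eq:supply} this gives
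\begin{equation}
\label{eq:key}
\pn{\Delta I_t}+\sum_{r=1}^t\pn{\Delta S_r}
\le\pn{\Delta k}+\sum_{r=1}^t\pn{\Delta J_r}
\le\pn{\Delta k}+\sum_{r=0}^{t-1}\pn{\Delta a_r}
\le(2t-1)\rho .
\end{equation}
Using \eqref{eq:key}, the bound \eqref{eq:supply} for the purchase costs, and $y_+-\bar y_+\le(y-\bar y)_+$, we read off
\begin{align*}
\Delta(n\hat V_T)&\le \textstyle\sum_{t=1}^T\bigl(p_{\max}\pn{\Delta S_t}+c_{\max}\pn{{-\Delta a_t}}\bigr)\le\rho\,(p_{\max}+c_{\max})(2T-1),\\
\Delta\hat C^1_T&\le \textstyle\sum_{t=1}^T w_{\max}\pn{\Delta I_t}\le\rho\,w_{\max}\sum_{t=1}^T(2t-1)=\rho\,w_{\max}T^2,\\
\Delta\hat C^2_T&\le \textstyle\sum_{t=1}^T u_{\max}\pn{\Delta J_t}\le\rho\,u_{\max}(2T-1).
\end{align*}
Exchanging $x$ and $\bar x$ bounds the absolute values.

\medskip\noindent\emph{Concentration.}
Apply Lemma~\ref{lem:mcd} with $z=(c_a/\rho)^2\log(2N/\delta)$ and take a union bound over the $N$ triples. Each inequality of the theorem fails with probability less than $2Ne^{-z}\le\delta$. If $c_a\ge5b$, then $c_a/\rho\ge5/3$, so $2Ne^{-z}\le\delta\,(\delta/2N)^{16/9}\le 2^{-16/9}\delta<\delta/3$, and we may add the three failure probabilities.
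\end{proof}

\begin{remark}[The concentration step is unavoidable]
\label{rem:needed}
Let $f$ be any measurable function of the first-period demands that changes by at most $1$ when one demand changes, shifted so that $0\le f\le n$. Take $T=2$, $\gamma=1$, zero prices, unit costs, $k=a_0=a_1=0$ and $a^i_2=f/n$. Then $c_a=1\ge b$ is admissible and $n\hat V_T=-f$. Thus the theorem itself implies McDiarmid's bound for $f$, up to an absolute factor in the deviation.
\end{remark}

\section{Conclusion and Discussion}

Once both versions of the modified product are placed in the same catalogue, the three backtesting bounds all follow from \eqref{eq:key} and concentration. The argument needs only that orders arrive at most once, on exogenous dates, and that available stock splits monotonically into sales and leftovers. It charges each extra unit for at most one sale and one arrival, which is why the reward and inbound bounds are linear in $T$. A unit can occupy storage in every period, so the storage bound remains quadratic. For heavy-tailed catalogues, it would be useful to replace the worst-case order size $b$ by a moment bound.

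\appendix

\section{Necessity of the Correction}
\label{app:examples}

Take $N=1$, $\gamma=1$, $k=0$ and zero capacities, demands and prices. Let the policy order $b>0$ units of every product at every time. Assumption~\ref{asm} then holds for every $c_a\ge0$.

\subsubsection*{Individual Bounds}
Use unit weights, and toss an independent fair coin for each product. On heads, all its lead times and costs equal $1$. On tails, its lead times equal $T+1$ and its costs equal $0$. If $Z$ is the number of heads minus $n/2$, then
\[
|\hat V_T-V_T|=\frac{bT|Z|}{n},\qquad
|\hat C^1_T-C^1_T|=\frac{bT(T+1)|Z|}{2},\qquad
|\hat C^2_T-C^2_T|=bT|Z| .
\]
For odd $n$ we have $|Z|\ge1/2$, so all three original inequalities fail with probability one when $c_a/b$ is small enough. For $n=T=1$ and $\delta=1/2$ they already fail at $c_a=b/2$: each error is $b/2$, and each bound is $(b/2)\sqrt{\log2}$. Since $2Z/\sqrt n$ is asymptotically standard normal, the example also shows that the powers of $T$ and $n$ in Theorem~\ref{thm:main} are optimal.

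\subsubsection*{Joint Bound}
The condition $c_a\ge b$ does not suffice for the three inequalities together. Take $n=T=1$ and unit lead times, and let $(c_1,w,u)$ be uniform on $\{(0,0,0),(1,0,0),(0,1,0),(0,0,1)\}$. With probability $3/4$, one of the errors equals $3b/4$. For $c_a=b$ and $\delta=2/3$, each bound is $b\sqrt{(\log3)/2}<3b/4$, so the failure probability exceeds $\delta$.

\section{Proof of Lemma~\ref{lem:mcd}}
\label{app:mcd}

This is the standard argument \citep{hoeffding1963,mcdiarmid1989}. If $d=0$, then $f$ is constant, so let $d>0$. We claim that $\EE e^{\lambda(f-\EE f)}\le e^{n\lambda^2d^2/8}$ for all real $\lambda$.

For $n=1$, the function $\psi(\lambda)=\log\EE e^{\lambda(f-\EE f)}$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $f$ under the law tilted by $e^{\lambda f}$. This is at most $d^2/4$, because $f$ lies in an interval of length $d$, and the claim follows. For $n>1$, let $g$ be the average of $f$ over its last variable. The one-variable case, applied conditionally, gives $\EE e^{\lambda f}\le e^{\lambda^2d^2/8}\,\EE e^{\lambda g}$. Since $g$ has the same mean as $f$ and differences at most $d$, induction proves the claim.

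Now put $\varepsilon=d\sqrt{nz/2}$ and $\lambda=4\varepsilon/(nd^2)$. Since $\mathbf{1}\{y>\varepsilon\}<e^{\lambda(y-\varepsilon)}$ for every real $y$, each of the events $\pm(f-\EE f)>\varepsilon$ has probability less than $e^{n\lambda^2d^2/8-\lambda\varepsilon}=e^{-z}$. \qed

\end{document}
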